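# A Sharp Marginal Ergodic Theorem

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $Z=(X,Y)$ be an irreducible aperiodic Markov chain, not necessarily ergodic, that reaches a set $V$ with probability one from every state. The visits to $V$ cut the path of the subchain $X$ into cycles whose laws depend on where they begin. Lavine [2003] stated bounds on the $\liminf$ and $\limsup$ of the distribution of $X(n)$ under three conditions on the cycles. We show that those bounds can fail, and replace them by bounds that are optimal over the chains whose cycle laws lie in a given family. Our theorem *(a)* gives bounds that need none of the three conditions, *(b)* shows that they are best possible if at least one cycle law has finite mean length, and *(c)* gives bounds for Harris recurrent chains that are at least as tight and are attained, with no moment condition. Under assumptions on the tails of the cycles we also obtain closed forms and a rate of convergence.

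## 1. Background

A Markov chain Monte Carlo sampler with an improper invariant measure may still give valid inference about some of its coordinates. Liu and Wu [1999], Meng and van Dyk [1999] and Hobert [2001] give sufficient conditions, based on group structure, on approximation by proper kernels, or on the subchain being Markov. Lavine [2003] proposed a renewal argument that uses none of these.

Let $Z(n)=(X(n),Y(n))$ be a Markov chain and let $\tau=\min\{k\ge1:Z(k)\in V\}$. We call the word $(X(1),\dots,X(\tau))$ a *cycle* and write $\Lambda_z$ for its law when $Z(0)=z$. For a bounded measurable function $f$ on the range $\mathcal X$ of $X$, put $P(z,n,f)=\mathbf E_zf(X(n))$ and
$$F_z(k)=\Pr\nolimits_z[\tau=k],\qquad P_k(z)=\Pr\nolimits_z[\tau\ge k],\qquad b_z(k)=\mathbf E_z[f(X(k));\tau\ge k].$$
Let $a(z)=\mathbf E_z\tau$ and, when this is finite, $r(z)=\sum_kb_z(k)$. Let $a^\ell$ and $a^u$ be the infimum and supremum of $a$ over $V$.

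Lavine's Condition I is $a^u<\infty$. His Condition II is a minorization $\Pr_z[X(n_0)\in\cdot\,]\ge p\varphi(\cdot)$ for $z\in V$. He uses it to split the chain, so that each visit to $V$ ends a cycle with probability $p$. His Condition III is that $\sum_kP_k(z)$ converges uniformly in $z$ for the split chain. With all cycle quantities computed for the split chain, and $f$ an indicator, his theorem asserts that
$$\frac1{a^u}\sum_k\inf_zb_z(k)\le\liminf_nP(z,n,f)\le\limsup_nP(z,n,f)\le\frac1{a^\ell}\sum_k\sup_zb_z(k).\tag{1}$$
(He writes $b_z(k)$ as $P_k(z)$ times a $k$-step probability, which we read as conditional on $\tau\ge k$. Our counterexamples use only the term $k=1$, where the reading makes no difference.)

The argument for (1) takes the probability that a cycle ends at time $n$ to have a limit in $[1/a^u,1/a^\ell]$. The next two examples show two different ways in which this goes wrong.

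**Example 1** Let $C(n)$ be a chain on $\{0,1,\dots\}$ that moves from $i$ to $0$ with probability $2^{-i}/200$ and otherwise to $i+1$. Let $R(n)\in\{0,1\}$ move, using independent randomness, from $0$ to $1$ surely and from $1$ to $0$ with probability $q(C(n))$. Here $q(i)=1/3$ for even $i$ and $q(i)=2/3$ for odd $i$. Put $X(n)=R(n-1)$, $Y=(R,C)$ and $V=\{R=1\}$. Start $(X,R,C)$ at $(1,1,0)$. On the states it can reach, this chain is irreducible and aperiodic.

Every cycle is the word $1$ or the word $10$. So Conditions I–III hold with $n_0=1$, $\varphi=\delta_1$ and $p=.9$, and the splitting can be done by independent coin tosses. The split chain has $a^u\le5/(3p)$. For the indicator of $\{1\}$ we have $b_z(1)=1$, so the lower bound in (1) is at least $.54$.

But with probability at least $.99$, $C(n)=n$ for all $n$. Given that event, $h_n=\Pr[R(n)=1]$ satisfies $h_{n+1}=1-q(n)h_n$, and so $h_{2n}\to3/7$. Hence $\liminf\Pr[X(n)=1]\le3/7+.01<.44$.

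**Example 2** For $j\ge3$, let a cycle of type $j$ be a one followed by $j-1$ zeros with probability $1/(j\log j)$, and a single one otherwise. The mean lengths are less than $2$, and $\mathbf E[\tau;\tau>N]\le1/\log N$ for every type. Uniform integrability is preserved on adding an independent geometric number of cycles. So every chain with such cycles satisfies Conditions I–III, and (1) asserts that $\liminf\Pr[X(n)=1]\ge p/2$. We shall find a Harris recurrent chain with such cycles for which this $\liminf$ is $0$.

The closest earlier theorem we know is that of McDonald [1978], on semi-regenerative processes whose embedded chain may be transient. Under regularity assumptions, with cycles of finite mean, he shows that the distribution at a late time is asymptotically a mixture of the ratios $r(z)/a(z)$. Bounding by those ratios is therefore not new. The examples show that it is not always valid. We ask for the best bounds that the family $\{\Lambda_z\}$ does imply.

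Our bounds come from a dynamic programming recursion. On finite state spaces, convergence of such recursions is studied by Schweitzer and Federgruen [1977] and, for imprecise Markov chains, by de Cooman et al. [2009]. In that setting T'Joens and De Bock [2021] distinguish upper limits from upper time averages, and Sangalli et al. [2026] express extreme time averages through extreme mean return times. Here the spaces are general, the cycles are unbounded, and the extremes must be realized by one homogeneous irreducible chain. We borrow the device of aiming at one distant time after another from the counterexamples of Pemantle and Rosenthal [1999], whose long jumps also suggest Example 2.

## 2. A Sharp Marginal Ergodic Theorem

All $\sigma$-fields are countably generated, and all chains are irreducible and aperiodic in the sense of Meyn and Tweedie [1993]. Our only other standing assumption is
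$$\Pr\nolimits_z[\tau<\infty]=1\quad\text{for every }z.\qquad\text{Condition 0}$$
Lavine uses this in the last step of his proof. His cycles are included by taking $Z$ to be the split chain.

Let $\mathcal C$ be the class of chains $Z'=(X',Y')$, with a set $V'$ satisfying Condition 0, whose cycle laws from $V'$ all belong to $\{\Lambda_z:z\in V\}$. The space of $Y'$ is arbitrary. The chain $Z$ is itself in $\mathcal C$.

Sequences defined for $n\ge1$ are extended by $0$ to $n\le0$, and $*$ denotes convolution. For a probability $\eta$ on $\{0,1,\dots\}$ define $u_\eta$ recursively by the nonlinear renewal equation
$$u_\eta(n)=\sup_{z\in V}\{\eta*b_z(n)+F_z*u_\eta(n)\},\qquad n\ge1.\tag{2}$$
Let $\eta_L$ be uniform on $\{0,\dots,L-1\}$. Write $u_L=u_{\eta_L}$ and $u=u_1$. Our upper bounds are
$$\pi^+(f)=\limsup_nu(n),\qquad\rho^+(f)=\inf_L\limsup_nu_L(n),$$
and our lower bounds are $\pi^-(f)=-\pi^+(-f)$ and $\rho^-(f)=-\rho^+(-f)$. Clearly $\rho^+\le\pi^+$ and $\rho^-\ge\pi^-$.

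One part of the theorem uses
$$\sup_N\inf_{z\in V}\mathbf E_z\min(\tau,N)<\infty.\qquad\text{Condition I}_0$$
This holds as soon as $a(z)<\infty$ for a single $z\in V$.

**Theorem 1 (Sharp Marginal Ergodic Theorem)** *Let Condition 0 hold, and let $\mathcal H$ be any countable set of bounded measurable functions on $\mathcal X$.*

*(a) For every chain in $\mathcal C$, every initial state $z$ and every bounded measurable $f$,*
$$\pi^-(f)\le\liminf_nP(z,n,f)\le\limsup_nP(z,n,f)\le\pi^+(f).$$

*(b) If the chain is Harris recurrent, then*
$$\rho^-(f)\le\liminf_nP(z,n,f)\le\limsup_nP(z,n,f)\le\rho^+(f).$$

*(c) There is a Harris recurrent chain in $\mathcal C$ for which the $\liminf$ equals $\rho^-(f)$ and the $\limsup$ equals $\rho^+(f)$, for every initial state and every $f\in\mathcal H$.*

*(d) Suppose Condition $\mathrm I_0$ holds. Then $u(n)$ converges. For each $\epsilon>0$ there are a chain in $\mathcal C$ and an initial state for which the $\liminf$ and $\limsup$ are within $\epsilon\sup|f|$ of $\pi^-(f)$ and $\pi^+(f)$ respectively, for every $f\in\mathcal H$.*

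In particular, $P(z,n,f)$ converges for all Harris recurrent chains in $\mathcal C$ if and only if $\rho^-(f)=\rho^+(f)$, and the common value is then the limit. Under Condition $\mathrm I_0$ the same is true of all chains in $\mathcal C$, with $\pi^\pm$ in place of $\rho^\pm$.

We use four known results. In the first three, $F$ is a law on $\{1,2,\dots\}$ with mean $a\le\infty$, $d$ is the greatest common divisor (gcd) of its support, and $U=\sum_{j\ge0}F^{*j}$.

- **(R1)** $U(n)-(d/a)\mathbf 1\{d\text{ divides }n\}\to0$ (Erdős et al. [1949]).
- **(R2)** If $d=1$ and $a<\infty$, then $\sum_n|U(n+1)-U(n)|<\infty$ (Erdős et al. [1949]).
- **(R3)** If $d=1$ and $\sum_{k>n}F(k)=O(n^{-1-\alpha})$ with $\alpha>0$, then $U(n)=a^{-1}+a^{-2}\sum_{j>n}\sum_{k>j}F(k)+o(n^{-\alpha})$ (the scalar case of Gouëzel [2004], Thm. 1.1).
- **(O)** For an aperiodic Harris recurrent chain, the total variation distance between the laws at time $n$ from any two initial distributions tends to $0$ (Orey's theorem; Meyn and Tweedie [1993], Thm. 18.1.2).

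In the proofs we scale $f$ so that $|f|\le1$.

The possible cycle lengths from $V$ have gcd $1$. Indeed, suppose they were all multiples of some $d>1$. The sets $D_j=\{z:\Pr_z[\tau\equiv-j\bmod d]=1\}$, $j\in\mathbb Z/d\mathbb Z$, are disjoint, $D_0$ contains $V$, and the chain moves almost surely from $D_j$ to $D_{j+1}$. This contradicts aperiodicity. We fix $z_1,\dots,z_J\in V$ such that the union of the supports of the $F_{z_j}$ has gcd $1$.

A *strategy* is a map $s:\{0,1,\dots\}\to V$. It defines a process $X^s(1),X^s(2),\dots$ by concatenating cycles: when the cycles so far have total length $t$, the next is drawn from $\Lambda_{s(t)}$. Put $m_s(n)=\mathbf Ef(X^s(n))$ and $\theta^ts=s(t+\cdot)$. Note that $m_s(n)$ depends only on $s(0),\dots,s(n-1)$.

**Lemma 1** *(a) We have $u_\eta(n)=\sup_s\eta*m_s(n)$, and so $|u_\eta|\le1$. Given $n$ and $\epsilon>0$, there is one strategy $s$ such that $\eta*m_{\theta^ts}(n-t)\ge u_\eta(n-t)-\epsilon$ for all $0\le t<n$.*

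*(b) Put $\Phi(\eta)=\limsup_nu_\eta(n)$. Then $\rho^+(f)=\inf_\eta\Phi(\eta)=\lim_L\Phi(\eta_L)$.*

**Proof.** Conditioning on the first cycle and convolving with $\eta$ gives
$$\eta*m_s(n)=\eta*b_{s(0)}(n)+\sum_{k<n}F_{s(0)}(k)\,(\eta*m_{\theta^ks})(n-k).$$
By induction $\eta*m_s\le u_\eta$. Now choose $s(t)$, for $t<n$, to attain the supremum defining $u_\eta(n-t)$ within $\epsilon/n$. Backward induction on $t$ bounds the loss at $t$ by $(n-t)\epsilon/n$. This proves (a).

By (a), $|u_\eta(n)-u_{\eta'}(n)|\le\|\eta-\eta'\|_1$ and $u_{\eta_L*\eta}\le\eta_L*u_\eta$. Hence
$$\Phi(\eta_L)\le\Phi(\eta)+\|\eta_L*\eta-\eta_L\|_1.$$
The last term is at most $2\sum_j\eta(j)\min(j/L,1)$, which tends to $0$. Thus $\limsup_L\Phi(\eta_L)\le\inf_\eta\Phi(\eta)\le\rho^+(f)\le\liminf_L\Phi(\eta_L)$. ∎

**Lemma 2** *Let $F$ have finite mean $a$, let $b$ be absolutely summable, and let $v$ be a bounded sequence with $g=v-b-F*v\ge0$. Then $g$ is summable and $v=U*(b+g)$. If $v$ converges, then $a\lim v=\sum_n(b+g)(n)$.*

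**Proof.** Let $P_k=\sum_{j\ge k}F(j)$. Summing the identity $v-F*v=b+g$ gives
$$\sum_{k=1}^nP_k\,v(n+1-k)=\sum_{m=1}^n(b+g)(m).$$
The left side is bounded by $a\sup|v|$, so $g$ is summable. If $v$ converges, the left side tends to $a\lim v$. Iterating $v=b+g+F*v$ gives $v=U*(b+g)$. ∎

**Lemma 3** *Under Condition $\mathrm I_0$, $u_\eta(n)$ converges for every $\eta$.*

**Proof.** Choose states $y_N\in V$ for which $\sum_{k\le N}P_k(y_N)$ is bounded in $N$. Along a subsequence, $P_k(y_N)\to P_k$ and $b_{y_N}(k)\to b(k)$ for every $k$. Here $P_1=1$, $\sum P_k<\infty$ and $|b(k)|\le P_k$. So $F(k)=P_k-P_{k+1}$ is a probability with finite mean. The sums in (2) are finite, and hence $u_\eta\ge\eta*b+F*u_\eta$.

By Lemma 2 and (R1) there is a periodic function $c$ on $\mathbb Z$ with $u_\eta(n)-c(n)\to0$. For any $z\in V$ we have $\eta*b_z(n)\to0$. Letting $n\to\infty$ in (2) along residue classes gives
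$$c(n)\ge\sum_kF_z(k)c(n-k).$$
So if $n$ minimizes $c$, then so does $n-k$ for every possible cycle length $k$. These lengths have gcd $1$ and $c$ is periodic. Therefore $c$ is constant. ∎

**Proof of Theorem 1.** *Parts (a) and (b).* Take a chain in $\mathcal C$ and put $p_z(n)=P(z,n,f)$ for $n\ge1$. With $\tau$ and $b_z$ referring to this chain, the strong Markov property gives, for every state $z$,
$$\eta*p_z(n)=\eta*b_z(n)+\mathbf E_z\big[(\eta*p_{Z'(\tau)})(n-\tau)\big].\tag{3}$$
The cycle laws from $V'$ are among the $\Lambda_z$. So induction on $n$ shows that $\eta*p_z(n)\le u_\eta(n)$ for $z\in V'$. For an arbitrary $z$, insert this in (3). Since $\tau<\infty$ almost surely, $\eta*b_z(n)\to0$, and Fatou's lemma gives
$$\limsup_n\eta*p_z(n)\le\Phi(\eta).\tag{4}$$
Taking $\eta=\eta_1$ gives the upper bound in (a).

For a Harris recurrent chain, apply (O) to $\delta_z$ and the law of $Z'(1)$. This gives $p_z(n+1)-p_z(n)\to0$, and so $\eta_L*p_z(n)-p_z(n)\to0$ for each $L$. Now (4) gives the upper bound in (b). The lower bounds follow on replacing $f$ by $-f$.

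*Building chains in $\mathcal C$.* Suppose we are given a countable set of labels, a type $z(\sigma)\in V$ for each label $\sigma$, and a possibly random rule giving the next label from the present label and the length of the present cycle.

Define a chain with states $(x,w,\sigma)$, where $w$ is a finite word and $X'=x$. If $w$ is not empty, its first letter is removed and becomes $x$. If $w$ is empty, draw $(x_1,\dots,x_k)$ from $\Lambda_{z(\sigma)}$, draw the next label $\sigma'$, and move to $(x_1,(x_2,\dots,x_k),\sigma')$. Let $V'$ be the set where $w$ is empty. Then Condition 0 holds and the cycle laws are among the $\Lambda_z$.

The part $V_\sigma$ of $V'$ with label $\sigma$ is an atom. Both constructions below have a label $o$, of arbitrary type, such that $V_o$ can be reached from every state. This makes the chain irreducible. Both also have labels $o_1,\dots,o_J$ of types $z_1,\dots,z_J$. Each $o_j$ is followed by $o$, and $o$ can be followed by any of $o,o_1,\dots,o_J$. The possible return times to $V_o$ then include some $k_0$, and $k_0+k$ for every $k$ in the support of any $F_{z_j}$. So the chain is aperiodic.

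Let $f_1,f_2,\dots$ list each member of $\mathcal H\cup(-\mathcal H)$ infinitely often.

*Part (c).* After each cycle labelled $o$, independently draw a *mode* $I\ge0$ with $\Pr[I\ge i]=1/(i+1)!$. In mode $0$ the next label is uniform on $\{o,o_1,\dots,o_J\}$. Mode $i\ge1$ follows a strategy $s_i$ for $n_i$ steps, completes the current cycle, and returns to $o$. Formally it begins with the label $(i,0)$. The label $(i,t)$ has type $s_i(t)$, and after a cycle of length $k$ it is followed by $(i,t+k)$ if $t+k<n_i$ and by $o$ otherwise. Whatever the $s_i$ and $n_i$ are, $V_o$ is reached almost surely from every state. So the chain is Harris recurrent.

Start in $V_o$. Let $S_i$ be the first time at which a mode of index at least $i$ begins. It is finite almost surely, and its law $\xi_i$ depends only on the pairs $(s_j,n_j)$ with $j<i$. By both parts of Lemma 1 we can therefore choose $n_i\ge i$ and $s_i$, inductively, so that for the function $f_i$
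$$\xi_i*m_{s_i}(n_i)\ge\rho^+(f_i)-1/i\qquad\text{and}\qquad\Pr[S_i\ge n_i]\le1/i.$$

Given $S_i$, the mode begun at that time is $i$ with probability $1-1/(i+2)$. In that case the next $n_i$ values of $X'$ are distributed as those of $X^{s_i}$. Hence
$$\mathbf Ef_i(X'(n_i))\ge\xi_i*m_{s_i}(n_i)-\frac2{i+2}-\Pr[S_i\ge n_i]\ge\rho^+(f_i)-\frac4i.$$
With (b), this proves (c) for initial states in $V_o$. By (O) it holds for all initial states.

*Part (d).* Convergence is Lemma 3. We construct one strategy $s$ in stages. Suppose that before stage $i$ it is defined for $t<N$. Let $T$ be the first cycle boundary at or after $N$. Its law is already determined. For $n>N$, define $s$ on $N\le t<n$ by the strategy of Lemma 1(a), for $f_i$, $\eta=\eta_1$ and error $1/i$. Conditioning on $T$,
$$m_s(n)\ge\mathbf Eu(n-T)-1/i-\Pr[T\ge n].$$
Since $u$ converges, this exceeds $\pi^+(f_i)-2/i$ for large $n$. Take such an $n$ as the next $N$. The resulting strategy has $\limsup_n\mathbf Ef(X^s(n))\ge\pi^+(f)$ for all $f\in\mathcal H\cup(-\mathcal H)$.

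We may assume $\epsilon<1$. Use the labels $o,o_1,\dots,o_J$ and labels $t=0,1,\dots$ of type $s(t)$. Let $o$ be followed by a uniform choice from $\{o,o_1,\dots,o_J,0\}$. After a cycle of length $k$, let $t$ be followed by $o$ with probability $\epsilon2^{-t-2}$ and otherwise by $t+k$. Started in $V_0$, the process $X'$ can be coupled to equal $X^s$ forever with probability at least $1-\epsilon/2$. The expectations of $f$ then differ by at most $\epsilon$ at all times. With (a), this proves (d). ∎

The second theorem evaluates the bounds. Put $\bar P_k=\sup_{z\in V}P_k(z)$ and consider
$$\sum_k\bar P_k<\infty.\qquad\text{Condition III}'$$

**Theorem 2** *Let Condition 0 hold.*

*(a) Under Condition $\mathrm{III}'$,*
$$\rho^-(f)=\inf_{z\in V}\frac{r(z)}{a(z)},\qquad\rho^+(f)=\sup_{z\in V}\frac{r(z)}{a(z)}.$$

*(b) If Condition I holds and Condition $\mathrm{III}'$ fails, then some Harris recurrent chain in $\mathcal C$ has $\liminf_n\Pr[Z'(n)\in V']=0$, although $1/a^u>0$.*

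*(c) Suppose Condition $\mathrm I_0$ fails and $\mathbf E_z[f(X(k))\mid\tau\ge k]\to\beta(z)$ as $k\to\infty$, uniformly on $V$. Then $\rho^-(f)=\inf_V\beta$ and $\rho^+(f)=\sup_V\beta$.*

*(d) Suppose $a(z)<\infty$ for every $z\in V$. Then $\pi^-(f)=\pi^+(f)$ if and only if, for each $n\ge1$, $P(z,n,f)$ is the same for all $z\in V$.*

*(e) If $\bar P_k=O(k^{-1-\alpha})$ with $\alpha>0$, then $u(n)=\pi^+(f)+O(n^{-\alpha})$. In particular $\sup_{z\in V}P(z,n,f)\le\pi^+(f)+O(n^{-\alpha})$. The exponent cannot be improved in general.*

**Proof of Theorem 2.** *Parts (a) and (c).* We first show that $\rho^+(f)\le c$ whenever there are numbers $e_z(k)$, for $z\in V$, with
$$b_z(k)-cP_k(z)\le e_z(k),\qquad\sum_k\sup_z|e_z(k)|<\infty,\qquad\sum_ke_z(k)\le0.\tag{5}$$
By Lemma 1(a), subtracting $c$ from $f$ subtracts $c$ from $u_L(n)$ for $n\ge L$. So we may take $c=0$.

Put $\omega(m)=\sum_{k>m}\sup_z|e_z(k)|$. Then $L\,(\eta_L*b_z)(n)\le\gamma(n)$, where $\gamma(n)=\omega(n)$ for $n\le L$ and $\gamma(n)=\omega(n-L)-\omega(n)$ for $n>L$. Since $\gamma\ge0$, induction in (2) gives
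$$Lu_L(n)\le\sum_{m\le n}\gamma(m)\le2\sum_{m=1}^L\omega(m)=o(L).$$
So $\rho^+(f)\le0$, as claimed.

For (a), take $c=\sup r/a$ and $e_z(k)=b_z(k)-cP_k(z)$ in (5). In the other direction, Lemmas 2 and 3 give $a(z)\lim_nu_L(n)\ge r(z)$ for every $z\in V$ and every $L$.

For (c), take $c=\sup\beta+2\epsilon$. Choose $K$ so that $b_z(k)-cP_k(z)\le-\epsilon P_k(z)$ for all $k>K$ and $z\in V$. Let $e_z(k)=b_z(k)-cP_k(z)$ for $k\le N$, and $e_z(k)=0$ for $k>N$. Then
$$\sum_ke_z(k)\le K(1+|c|)-\epsilon\big(\mathbf E_z\min(\tau,N)-K\big).$$
As Condition $\mathrm I_0$ fails, this is negative for all $z$ when $N$ is large. So (5) holds.

In the other direction, the constant strategy $s\equiv z$ has $m_s(n)=\sum_kU(n-k)b_z(k)$, where $U$ is the renewal sequence of $F_z$. We have $\sum_kU(n-k)P_k(z)=1$, and $U(n)\to0$ by (R1) because $a(z)=\infty$. Hence $m_s(n)\to\beta(z)$, and Lemma 1(a) gives $\rho^+(f)\ge\beta(z)$. In both parts the formula for $\rho^-$ follows by using $-f$.

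*Part (b).* Attach to $X(n)$ the mark $\mathbf 1\{Z(n-1)\in V\}$, which identifies the first letter of each cycle, and let $f$ be this mark. By Theorem 1(c) it suffices to prove $\rho^-(f)=0$, since the mark can afterwards be counted as part of $Y'$.

Fix $L$, and let $-h$ be the sequence $u_L$ for the function $-f$. Then $h\ge0$. Apply Lemma 2 to $-h$ with $F=J^{-1}\sum_jF_{z_j}$. By (R2), the increments $\Delta(m)=|h(m)-h(m-1)|$ are summable. We must show that $\lim h=0$. Suppose instead that $\lim h=c>0$.

For $n>L$, equation (2) gives $h(n)\le F_z*h(n)$ for every $z\in V$. Therefore
$$P_n(z)h(n)\le\sum_{k<n}F_z(k)\big(h(n-k)-h(n)\big)\le\sum_{m=2}^n\Delta(m)\Pr\nolimits_z[n-m<\tau<n].\tag{6}$$
For all $m$ and $N$,
$$\sum_{n>N,\ n\ge m}\Pr\nolimits_z[n-m<\tau<n]\le\frac{2a^um}N.$$
If $m>N/2$, this holds because the sum is at most $a(z)$. If $m\le N/2$, each value of $\tau$ is counted fewer than $m$ times, and only if it exceeds $N/2$, so Markov's inequality applies.

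Sum (6) over $N<n\le2N$ and take the supremum over $z$. For large $N$,
$$\frac c2\,N\bar P_{2N}\le2a^u\sum_{m\le2N}\Delta(m)\frac mN.$$
Now sum over $N=2^j$. For each $m$, the ratios $m/N$ with $2N\ge m$ add up to at most $4$. So $\sum_j2^j\bar P_{2^{j+1}}<\infty$. As $\bar P_k$ is nonincreasing, Condition $\mathrm{III}'$ holds, which is a contradiction.

*Part (d).* Let $g_z=u-b_z-F_z*u\ge0$, and let $\tilde g_z\ge0$ be the same quantity for $-f$. Applying Lemmas 2 and 3 to $f$ and to $-f$ and adding,
$$a(z)\big(\pi^+(f)-\pi^-(f)\big)=\sum_n\big(g_z(n)+\tilde g_z(n)\big).\tag{7}$$
If the bounds agree, then $u=b_z+F_z*u$ for every $z\in V$. Induction in (3) then gives $P(z,n,f)=u(n)$ on $V$.

Conversely, suppose $P(z,n,f)=v(n)$ on $V$. Then (3) gives $v=b_z+F_z*v$ for every $z\in V$. So the sequences $u$ for $f$ and $-f$ are $v$ and $-v$, and the right side of (7) vanishes.

*Part (e).* Let $F$ and $b$ be the averages of the $F_{z_j}$ and of the $b_{z_j}$, and let $a$ be the mean of $F$. Put $g=u-b-F*u\ge0$ and $G(n)=\sum_{m>n}g(m)$. Write $\pi^+=\pi^+(f)$, and let $C$ denote constants free of $n$, $M$ and $N$. By Lemmas 2 and 3,
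$$u(n)-\pi^+=\sum_{m\le n}(b+g)(m)\Big(U(n-m)-\frac1a\Big)-\frac1a\sum_{m>n}(b+g)(m).$$
Let $1\le M\le N$ and $n\ge N+M$. Use (R3) for $m\le N$. For $m>N$ use $|U-1/a|\le1$ and $|b(m)|\le\bar P_m$. This gives
$$\big|u(n)-\pi^++G(n)/a\big|\le G(N)-G(n)+CM^{-\alpha}.\tag{8}$$

Next put $K=N+M$ and $H_n=\max_{K<m\le n}u(m)$. Separating the cycles of length less than $n-K$ in (2), we get for $n>K+1$
$$u(n)\le\sup_z\big\{(1-P_{n-K}(z))H_{n-1}+P_{n-K}(z)\big\}\le H_{n-1}+2\bar P_{n-K}.$$
Hence $\pi^+\le H_{K+M}+2\sum_{k>M}\bar P_k$. So some $n$ in $(N+M,N+2M]$ has $u(n)\ge\pi^+-CM^{-\alpha}$. Use this $n$ in (8). Since $G$ is nonincreasing,
$$G(N+2M)\le\lambda G(N)+CM^{-\alpha},\qquad\lambda=\frac a{a+1}<1.$$

Choose $\delta\in(0,1/3)$ with $\lambda(1-2\delta)^{-\alpha}<1$. For large $n$ take $M=\lfloor\delta n\rfloor$ and $N=n-2M$. Then
$$n^\alpha G(n)\le\lambda(1-2\delta)^{-\alpha}N^\alpha G(N)+C,$$
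so $n^\alpha G(n)$ is bounded, by induction. Now (8) with $M=N=\lfloor n/2\rfloor$ gives the rate. The inequality $P(z,n,f)\le u(n)$ on $V$ was shown after (3).

Finally, take a single cycle law with $P_k=k^{-1-\alpha}$, and let $f$ mark the first letter of each cycle. Then $P(z,n,f)=u(n)=U(n-1)$ on $V$, and (R3) shows that the order $n^{-\alpha}$ is exact. ∎

## 3. Discussion

The theorems identify two cases in which (1) is valid.

First, suppose $F_z$ is free of $z$ and has finite mean $a$. Then (2) is linear, and $\pi^+(f)=a^{-1}\sum_k\sup_zb_z(k)$. In this case Lavine's formula is correct, and Theorem 1(d) shows that it is optimal.

Second, suppose the chain is Harris recurrent and Condition $\mathrm{III}'$ holds. Since $\sup r/a\le(1/a^\ell)\sum_k\sup_zb_z(k)$ for $f\ge0$, and similarly for the infimum, our interval lies inside his. Moreover, convergence then requires only that $r(z)/a(z)$ be free of $z$, with no agreement between cycles step by step. By Theorem 2(d), cycle laws with finite means force convergence of all chains in $\mathcal C$, transient ones included, only under a much stronger condition.

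Recurrence enters Theorem 1(b) only through $P(z,n+1,f)-P(z,n,f)\to0$. This also holds for any chain that stays put with probability at least some fixed $\epsilon\in(0,1)$. Its $n$-step kernel is a binomial mixture of the powers of one kernel, and the $\mathrm{Bin}(n,1-\epsilon)$ and $\mathrm{Bin}(n+1,1-\epsilon)$ laws merge in total variation. So the bounds $\rho^\pm$ apply to such samplers even when they are transient.

**Example 3 (Example 1 continued)** Let $f$ be the indicator of $\{1\}$. Equation (2) reads $u(1)=1$ and, for $n\ge2$,
$$u(n)=\max_{q\in\{1/3,\,2/3\}}\{(1-q)u(n-1)+qu(n-2)\}.$$
The increments of $u$ are $1,-\frac13,\frac29,-\frac2{27},\dots$, with sum $6/7$. With a minimum in place of the maximum they are $1,-\frac23,\frac29,-\frac4{27},\dots$, with sum $3/7$. Together with Theorem 2(a) this gives
$$[\pi^-,\pi^+]=[3/7,\ 6/7],\qquad[\rho^-,\rho^+]=[3/5,\ 3/4].$$
So the optimal bounds for recurrent chains and for all chains differ even when no cycle is longer than two steps.

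**Example 4 (Example 2 continued)** Drawing the types independently, each with positive probability, gives one chain with this family of cycle laws. Condition I holds, but $\bar P_k=1/(k\log k)$ for $k\ge3$, which is not summable. Since $X(n+1)=1$ exactly when a cycle ends at time $n$, Theorem 2(b) supplies a Harris recurrent chain with $\liminf\Pr[X(n)=1]=0$. Adding recurrence to Conditions I–III therefore does not repair (1).

**Example 5** Let $Y$ be the random walk on $\mathbb Z$ with steps $-1,0,1$ of probabilities $.4,.2,.4$. Given $Y$, let the $X(n)$ be independent $\mathrm{Bern}(\phi(Y(n)))$, where $\phi$ has limits $\phi_\pm$ at $\pm\infty$. This covers Examples 4 and 8 of Lavine [2003].

Take $V=\{y=0\}$, a choice that Condition I forbids. There is one cycle law, and $P_k$ is asymptotic to a multiple of $k^{-1/2}$. For fixed $m$,
$$\Pr[|Y(k)|\le m,\ \tau\ge k]\le(.4)^{-m}(P_k-P_{k+m+1})=o(P_k).$$
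By symmetry, Theorem 2(c) applies with $\beta=(\phi_++\phi_-)/2$, and $X(n)$ converges in law to $\mathrm{Bern}(\beta)$. In his Example 8 Lavine obtains the interval $[1/3,2/3]$ and reports that there is no limiting distribution. In fact the limit is $\mathrm{Bern}(1/2)$. The oscillation he describes is that of the sample frequencies.

Finally, we note the limits of the optimality proved here. It refers to the class $\mathcal C$. For one particular chain the bounds may be strict, and another choice of $V$ may improve them. The extremal chains are not claimed to be Gibbs samplers or reversible. When Condition $\mathrm I_0$ fails, $\rho^\pm$ remain optimal for Harris recurrent chains and $\pi^\pm$ remain valid for all chains, but we do not claim that $\pi^\pm$ are then optimal.
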